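\documentclass[onefignum,onetabnum]{siamonline220329}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}

\DeclareMathOperator{\GW}{GW}
\DeclareMathOperator{\LGW}{LGW}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\asy}{asy}
\DeclareMathOperator{\codim}{codim}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Pio}{\Pi_{\mathrm{o}}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\renewcommand{\SS}{\mathbb{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mob}{\mathsf{M}}

\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}

\headers{The Number of References for the Linear Gromov--Wasserstein Distance}{}

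\title{The Number of References for the Linear Gromov--Wasserstein Distance on Uniform $n$-Point Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The linear Gromov--Wasserstein (LGW) distance compares two metric measure spaces through their optimal plans to a reference space.
We ask how many references are needed to make the smallest of their LGW distances bi-Lipschitz equivalent to the Gromov--Wasserstein distance on all $n$-point spaces with uniform measure.
For finite references whose optimal plans are generically unique and induced by maps, we show that the answer is $\binom n2 - O(1)$.
With high probability, $\binom n2 - 1$ random references suffice, and $15n^2$ of them give distortion at most $n^7$.
With fewer than $\binom n2 - C$ references, where $C$ is an absolute constant, the approximation is not even continuous.
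Moreover, a distortion independent of $n$ requires exponentially many references.
\end{abstract}

\section{Introduction}
The Gromov--Wasserstein (GW) distance \cite{Mem,Sturm} compares metric measure spaces by searching for a transport plan that distorts the pairwise distances as little as possible.
As no common ambient space is needed, it is widely used for shapes, point clouds, and graphs.
Each evaluation is a non-convex quadratic program, so the distance matrix of a large data set is usually out of reach.

In \cite{BBS}, Beier, Beinert, and Steidl introduce the linear GW distance (LGW), modelled on linear optimal transport \cite{Wang}.
Every input is matched once with a reference space, and two inputs are compared by gluing their plans.
In \cite{BB}, Beier and Beinert obtain LGW as a limit of multi-marginal GW problems and single out the choice of the reference as the decisive issue for the quality of the approximation.
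The estimate available there is additive: LGW lies between GW and the sum of the two distances to the reference.
Additive estimates are also derived in \cite{NLMN} for a related graph distance, where several references are employed as well.
Such bounds do not ensure that nearby inputs remain close after the linearization.
For classical optimal transport, in contrast, one absolutely continuous reference yields a bi-H\"older embedding of the measures on a compact set \cite{MDC,DM}.

Aligning data with templates is also studied in invariant machine learning.
Max filtering \cite{CIMP} keeps the optimal values of the alignments and discards the matchings.
Its distortion bounds in \cite{MQ} are polynomial in the order of the group, which is $n!$ in our case.
In \cite{DLS}, Dym, Lawrence, and Siegel show that point clouds in dimension at least two cannot be brought into a canonical order continuously.
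They combine several alignments instead and prove upper and lower bounds for their number.

In this paper, we determine how many references LGW needs for a multiplicative guarantee.
The inputs are all $n$-point spaces with uniform measure.
The references are finite spaces of any size whose optimal plans are generically unique and induced by maps, so that LGW is generically a Euclidean distance.
Given $K$ references, we use the smallest of the $K$ LGW distances.
Our results are the following.
\begin{enumerate}[(i)]
\item With high probability, $K = \binom n2 - 1$ random references give a bi-Lipschitz approximation of GW on all inputs simultaneously, which is exact near every space without symmetries.
For $K \ge 15 n^2$, the distortion is at most $n^7$ (\cref{thm:upper}).
\item There is an absolute constant $C$ such that, for $K < \binom n2 - C$, the approximation is discontinuous for every choice of the references (\cref{thm:lower}).
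\item The distortion is always at least of order $\sqrt{n/\log (2K)}$ (\cref{thm:distortion}).
\end{enumerate}
To our knowledge, (i) is the first bi-Lipschitz guarantee for LGW with fixed references of this kind.
The main work lies in (ii), where we bound $K$ by the cohomology of the set of asymmetric spaces.
To lose only a constant, we localize at a highly symmetric space whose existence follows from sieve theory.

\section{Linear Gromov--Wasserstein with Several References}

We first recall GW and LGW and rewrite them for finite spaces.
Afterwards, we specify the admissible references and illustrate the definition with examples.

A \emph{metric measure space (mm-space)} $\XX = (X,d_X,\mu)$ is a compact metric space with a Borel probability measure of full support.
For a second mm-space $\YY = (Y,d_Y,\nu)$, we set
\begin{equation}\label{eq:GW}
  \GW(\XX,\YY) \coloneqq \min_{\pi \in \Pi(\mu,\nu)} \lVert d_X - d_Y \rVert_{L^2(\pi\otimes\pi)},
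\end{equation}
where $\Pi(\mu,\nu)$ consists of the plans with marginals $\mu$ and $\nu$.
The minimizers form the set $\Pio(\XX,\YY)$.
For a reference $\SS = (S,d_S,\sigma)$, the \emph{linear GW distance} \cite{BBS,BB} is
\begin{equation*}
  \LGW_\SS(\XX,\YY) \coloneqq \inf_\pi \, \lVert d_X - d_Y \rVert_{L^2(\pi\otimes\pi)},
\end{equation*}
where $\pi$ runs through the probability measures on $S \times X \times Y$ whose marginals on $S \times X$ and $S \times Y$ lie in $\Pio(\SS,\XX)$ and $\Pio(\SS,\YY)$.
Note that we include the square root in both definitions.
Every reference overestimates GW.
For a family $\cS = (\SS_1,\dots,\SS_K)$, it is therefore natural to use
\begin{equation*}
  \LGW_\cS(\XX,\YY) \coloneqq \min_{k} \LGW_{\SS_k}(\XX,\YY) \ge \GW(\XX,\YY).
\end{equation*}

Throughout, let $n \ge 3$, $[n] \coloneqq \{1,\dots,n\}$, and $m \coloneqq \binom n2$.
The two-element subsets of $[n]$ are called \emph{edges}.
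Let $V$ be the space of symmetric $n \times n$ matrices with zero diagonal.
We identify $V$ with $\RR^m$, with one coordinate per edge, and $\langle\cdot,\cdot\rangle$ and $\lVert\cdot\rVert_p$ refer to $\RR^m$.
For any $n \times n$ matrix $x$ and permutations $g,h$ of $[n]$, we write
\begin{equation*}
  |x|^2 \coloneqq \frac1{n^2}\sum_{i,j=1}^n x(i,j)^2,
  \qquad
  x^{g,h}(i,j) \coloneqq x(g(i),h(j)),
  \qquad
  x^g \coloneqq x^{g,g}.
\end{equation*}
On $V$, the norm $|\cdot|$ is a multiple of $\lVert\cdot\rVert_2$.
We call $x \in V$ \emph{asymmetric} if $\Aut(x) \coloneqq \{g : x^g = x\}$ is trivial or, equivalently, if $\asy(x) \coloneqq \min_{g \ne \id} |x - x^g|$ is positive.

Let $\cD_n \subset V$ be the cone of pseudometrics on $[n]$.
Each $x \in \cD_n$ defines an mm-space $\XX_x$ by equipping $[n]$ with the uniform measure and merging points at distance zero.
Our inputs are
\begin{equation*}
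  \cM_n \coloneqq \{\XX_x : x \in \cD_n\},
\end{equation*}
that is, the uniform $n$-point spaces, where points may be repeated.
Every plan between $\XX_x$ and $\XX_y$ lifts to a plan on $[n]^2$ with uniform marginals.
By Birkhoff's theorem, the lift is the law of $(i,g(i))$, where $i$ is uniform and $g$ is an independent random permutation.
If $g'$ is an independent copy of $g$, the squared objective in \cref{eq:GW} equals
\begin{equation}\label{eq:birkhoff}
  \EE\,|x - y^{g,g'}|^2 .
\end{equation}

\begin{lemma}\label{lem:round}
  For $x,y \in \cD_n$ and all permutations $g,g'$, we have
  \begin{equation*}
    \max\{|x - y^g|, |x - y^{g'}|\} \le (1+\sqrt n)\,|x - y^{g,g'}|.
  \end{equation*}
  In particular, $\min_g |x - y^g| \le (1+\sqrt n)\GW(\XX_x,\XX_y)$.
\end{lemma}

\begin{proof}
  The triangle inequality for $y$ gives
  \begin{equation}\label{eq:triangle}
    |y^{g,g'}(i,j) - y^g(i,j)| \le y^{g,g'}(j,j).
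  \end{equation}
  Since $x$ vanishes on the diagonal, it follows that
  $|y^{g,g'} - y^g|^2 \le \frac1n \sum_j y^{g,g'}(j,j)^2 \le n\,|x - y^{g,g'}|^2$.
  This proves the bound for $g$, and transposition yields the one for $g'$.
  The last claim follows from \cref{eq:birkhoff}.
\end{proof}

The computational benefit of LGW arises if the optimal plans are unique and induced by maps $T_1 \colon S \to X$ and $T_2 \colon S \to Y$.
Then only one three-plan is feasible, and
\begin{equation}\label{eq:maps}
  \LGW_\SS(\XX,\YY) = \lVert d_X(T_1\cdot,T_1\cdot) - d_Y(T_2\cdot,T_2\cdot)\rVert_{L^2(\sigma\otimes\sigma)}
\end{equation}
is the Euclidean distance of two vectors that are computed separately.
We only ask for this situation to be dense.

\begin{definition}
  A finite mm-space $\SS$ is called \emph{linearizing} (for $\cM_n$) if, for all $x$ in a dense subset of $\cD_n$, the set $\Pio(\SS,\XX_x)$ consists of a single plan, and this plan is induced by a map on $S$.
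\end{definition}

Such references are obtained by perturbing the equilateral space.
For $a \in [-1,1]^m$, let $\SS_a$ be the set $[n]$ with the uniform measure and the metric
\begin{equation*}
  d_a(i,j) \coloneqq 1 + \tfrac1n\, a(i,j), \qquad i \ne j.
\end{equation*}

\begin{lemma}\label{lem:monge}
  For every $x \in \cD_n$, the plans in $\Pio(\SS_a,\XX_x)$ are exactly those induced by the permutations $g$ that maximize $\langle a, x^g\rangle$.
  If $a$ is asymmetric, then $\SS_a$ is linearizing.
\end{lemma}

\begin{proof}
  Since $|x^{g,g'}| = |x|$, minimizing $\EE|d_a - x^{g,g'}|^2$ means maximizing $\EE F(g,g')$, where
  \begin{equation*}
    F(g,g') \coloneqq \sum_{i,j} d_a(i,j)\,x^{g,g'}(i,j)
    = \sum_{i,j} x(i,j) - \sum_j x^{g,g'}(j,j) + \frac1n \sum_{i \ne j} a(i,j)\,x^{g,g'}(i,j).
  \end{equation*}
  Applying \cref{eq:triangle} to the last sum, we obtain
  \begin{equation*}
    F(g,g') \le \sum_{i,j} x(i,j) + \frac2n \langle a, x^g\rangle - \frac1n \sum_j x(g(j),g'(j)),
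  \end{equation*}
  with equality for $g = g'$.
  For an optimal plan, $g$ thus maximizes $\langle a,x^g\rangle$ almost surely, and $x(g(j),g'(j)) = 0$ almost surely for all $j$.
  The latter means that all values of $g$ induce the same map into $\XX_x$.
  Conversely, every maximizer induces an optimal plan.
  If $a$ is asymmetric, the numbers $\langle a,x^g\rangle = \langle a^{g^{-1}},x\rangle$ are pairwise distinct for $x$ outside finitely many hyperplanes.
\end{proof}

Without a condition on the references, counting them would be pointless.

\begin{example}
  For the one-point reference, LGW equals GW, see \cite{BB}.
  For the equilateral reference $\SS_0$, \cref{lem:monge} gives $\LGW_{\SS_0}(\XX_x,\XX_y) = \min_g|x - y^g|$.
  In both cases, a full matching problem remains to be solved for each pair of inputs.
  The first reference is not linearizing because its plans are not maps, and the second because they are not unique.
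\end{example}

\begin{example}\label{ex:three}
  For $n = 3$, every permutation of the three edges comes from a permutation of the points.
  If $a$ has distinct entries, the optimal maps from $\SS_a$ sort the side lengths of the input triangle.
  By the rearrangement inequality and \cref{lem:round}, this single reference satisfies $\LGW_{\SS_a} \le (1+\sqrt3)\GW$ on $\cM_3$.
\end{example}

\section{Bi-Lipschitz Approximation}

In this section, we show that $m-1$ random references approximate GW up to a factor on all of $\cM_n$.
The idea is that, for each input, at least one of the optimal matchings is stable.
We say that $a \in [-1,1]^m$ has \emph{margin} $\delta > 0$ at $x \in V$ if there is a permutation $g$ with
\begin{equation}\label{eq:margin}
  \langle a, x^g - x^h\rangle \ge \delta\,\lVert x^g - x^h\rVert_\infty
  \qquad\text{for all permutations } h.
\end{equation}
The first ingredient is a continuous version of the isolation lemma \cite{MVV,KS}.

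\begin{lemma}[Isolation]\label{lem:isolation}
  Let $x \in V$, and let $a$ be uniformly distributed on $[-1,1]^m$.
  Then $a$ has margin $\delta$ at $x$ with probability at least $1 - m^2\delta$.
\end{lemma}

\begin{proof}
  Fix an edge $e$ and condition on the coordinates $a_f$, $f \ne e$.
  For each of the at most $m$ values $\alpha$ taken by $(x^h)_e$, define
  \begin{equation*}
    \phi_\alpha(t) \coloneqq \alpha t + \max\Bigl\{\sum_{f \ne e} a_f (x^h)_f : (x^h)_e = \alpha\Bigr\}.
  \end{equation*}
  The function $\max_\alpha \phi_\alpha$ has at most $m-1$ kinks.
  With probability at least $1 - m\delta$, none of them lies in $[a_e - \delta, a_e + \delta]$.
  Then a single $\phi_\beta$ is maximal on this interval, and hence $\phi_\beta(a_e) - \phi_\alpha(a_e) \ge \delta|\beta - \alpha|$ for all $\alpha$.
  Every maximizer $g$ of $\langle a, x^g\rangle$ therefore satisfies $(x^g)_e = \beta$ and $\langle a, x^g - x^h\rangle \ge \delta|(x^g - x^h)_e|$ for all $h$.
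  A union bound over $e$ finishes the proof.
\end{proof}

To treat all $x$ at once, an ordinary net is not enough, since the differences $x^g - x^h$ may be arbitrarily small compared with $x$.
We discretize the ratios of the gaps between the entries of $x$ instead, as in Hepp's sector decomposition \cite{Hepp}.

\begin{lemma}[Test Set]\label{lem:net}
  For $\delta \in (0,1]$, there is a set $\cN \subset V$ of at most $(m!)^2 (3m^3/\delta)^{m-2}$ points with the following property.
  For every $x \in V$, there is an $\hat x \in \cN$ such that each $a \in [-1,1]^m$ with margin $\delta$ at $\hat x$ has margin $\delta/2$ at $x$.
\end{lemma}

\begin{proof}
  Sorting first the coordinates of $x$ and then the $m-1$ gaps between them, we write
  \begin{equation*}
    x = b_0 \mathbf 1 + \sum_{j=1}^{m-1} b_j \mathbf 1_{E_j},
    \qquad b_1 \ge \dots \ge b_{m-1} \ge 0,
  \end{equation*}
  where any two of the edge sets $E_j$ are nested.
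  At most $(m!)^2$ sequences $(E_j)$ occur.
  Define $r \in [0,1]^{m-2}$ by $b_{j+1} = r_j b_j$, with $r_j \coloneqq 0$ if $b_j = 0$.
  Let $M \coloneqq \lceil 2m^3/\delta\rceil \le 3m^3/\delta$, choose $\hat r \in \{\frac1M,\frac2M,\dots,1\}^{m-2}$ with $\lVert r - \hat r\rVert_\infty \le 1/M$, and set
  \begin{equation*}
    \hat x \coloneqq \sum_{j=1}^{m-1} \hat r_1 \cdots \hat r_{j-1} \mathbf 1_{E_j}.
  \end{equation*}
  The set $\cN$ of all these $\hat x$ has the stated size.

  Let $a$ satisfy \cref{eq:margin} at $\hat x$ with the permutation $g$, and fix $h$.
  Put $v_j \coloneqq \mathbf 1_{E_j}^g - \mathbf 1_{E_j}^h \in \{0,\pm1\}^m$.
  If all $v_j$ vanish, then $x^g = x^h$, and there is nothing to show.
  Otherwise, let $l$ be the first index with $v_l \ne 0$, and define
  \begin{equation*}
    w(r) \coloneqq \sum_{j=l}^{m-1} r_l \cdots r_{j-1}\, v_j .
  \end{equation*}
  Then $x^g - x^h = b_l\, w(r)$, and $\hat x^g - \hat x^h$ is a positive multiple of $w(\hat r)$.
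  Since the $E_j$ are nested, no two $v_j$ have opposite signs in the same coordinate.
  Thus $\lVert w(r)\rVert_\infty \ge \lVert v_l\rVert_\infty = 1$.
  Furthermore, $\lVert w(r) - w(\hat r)\rVert_\infty \le \sum_{j \ge l} (j-l)/M \le \delta/(4m)$.
  Together with $\lVert a\rVert_1 \le m$, this gives
  \begin{equation*}
    \langle a, w(r)\rangle
    \ge \delta\lVert w(\hat r)\rVert_\infty - \frac\delta4
    \ge \delta\lVert w(r)\rVert_\infty - \frac\delta2
    \ge \frac\delta2 \lVert w(r)\rVert_\infty .
  \end{equation*}
  It remains to multiply by $b_l \ge 0$.
\end{proof}

For references $\SS_{a_1},\dots,\SS_{a_K}$ and an input $\XX = \XX_x$, we set $\Lambda_k(\XX) \coloneqq x^g$, where $g$ is an arbitrary maximizer of $\langle a_k,x^g\rangle$.
By \cref{lem:monge}, this is the distance matrix of $\XX$ pulled back by an optimal map.

\begin{theorem}[Sufficient Number]\label{thm:upper}
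  Let $K \ge m-1$, let $a_1,\dots,a_K$ be independent and uniformly distributed on $[-1,1]^m$, and put
  \begin{equation*}
    \cS \coloneqq (\SS_{a_1},\dots,\SS_{a_K}),
    \qquad
    L \coloneqq n^{\frac{13}2 + \frac{14m}{K-m+2}} .
  \end{equation*}
  With probability at least $1 - 2^{-m}$, the references are linearizing, and all $\XX,\YY \in \cM_n$ satisfy
  \begin{equation}\label{eq:bilip}
    \GW(\XX,\YY) \le \LGW_\cS(\XX,\YY) \le \min_k |\Lambda_k(\XX) - \Lambda_k(\YY)| \le L \GW(\XX,\YY).
  \end{equation}
  On the same event, the first three terms coincide whenever $\XX = \XX_x$ and
  \begin{equation}\label{eq:close}
    (2+\sqrt n)\, L \GW(\XX,\YY) \le \asy(x).
  \end{equation}
\end{theorem}

\begin{proof}
  Almost surely, each $a_k$ has distinct entries and is thus asymmetric.
  By \cref{lem:monge}, the references are linearizing, and the first two inequalities in \cref{eq:bilip} hold.
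  Let $\theta \coloneqq n^{-14m/(K-m+2)}$ and $\delta \coloneqq \theta/m^2$.
  By \cref{lem:isolation,lem:net}, the probability that there is an $\hat x \in \cN$ at which no $a_k$ has margin $\delta$ is at most
  \begin{equation}\label{eq:union}
    (m!)^2 \Bigl(\frac{3m^5}\theta\Bigr)^{m-2}\theta^K
    \le (3m^7)^m\,\theta^{K-m+2}
    = \Bigl(\frac{3m^7}{n^{14}}\Bigr)^m \le 2^{-m}.
  \end{equation}
  Outside this event, every $x \in V$ admits a $k$ such that $a_k$ has margin $\delta/2$ at $x$.

  Let $\XX = \XX_x$ and $\YY = \XX_y$, where $y$ is labelled such that $|x-y|$ is minimal, and choose $k$ for $x$ as above.
  Write $\Lambda_k(\XX) = x^g$ and $\Lambda_k(\YY) = y^h$.
  Because of the margin, all maximizers for $x$ yield the same matrix $x^g$.
  Using $\langle a_k, y^g - y^h\rangle \le 0$, we get
  \begin{equation*}
    \frac\delta2 \lVert x^g - x^h\rVert_\infty
    \le \langle a_k, x^g - x^h\rangle
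    \le \langle a_k, x^g - y^g\rangle + \langle a_k, y^h - x^h\rangle
    \le 2\lVert x - y\rVert_1 ,
  \end{equation*}
  and hence $|x^g - x^h| \le \frac{4m}{\delta}|x-y|$.
  With \cref{lem:round}, we conclude
  \begin{equation*}
    |x^g - y^h|
    \le \Bigl(1 + \frac{4m}\delta\Bigr)|x-y|
    \le \frac{5m^3(1+\sqrt n)}\theta \GW(\XX,\YY)
    \le \frac{n^{13/2}}{\theta}\GW(\XX,\YY),
  \end{equation*}
  which is \cref{eq:bilip}.

  Finally, assume \cref{eq:close}, and let $\lambda$ be the third term in \cref{eq:bilip}.
  Relabel $y$ such that $\lambda = |x-y|$.
  For $g \ne \id$, we have $|x - y^g| \ge \asy(x) - \lambda \ge (1+\sqrt n)\lambda$.
  \Cref{lem:round} now implies $|x - y^{g,g'}| \ge \lambda$ for all pairs $(g,g')$, so $\GW(\XX,\YY) \ge \lambda$ by \cref{eq:birkhoff}.
\end{proof}

For $K \ge 15n^2$, we have $L \le n^7$.
The references do not depend on the data, and $N$ inputs require $KN$ GW computations.
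Smaller classes of inputs need fewer references.

\begin{remark}
  Let $x$ be restricted to a fixed semialgebraic subset of $\cD_n$ of dimension $d$, while $\YY \in \cM_n$ remains arbitrary.
  The vectors $r$ in the proof of \cref{lem:net} then form a bounded semialgebraic set of dimension at most $d$, which meets $O(M^d)$ cubes of the grid \cite[Ch.~5]{YC}.
  The bound \cref{eq:union} becomes $O(\theta^{K-d})$ as $\theta \to 0$.
  Hence $d+1$ random references almost surely satisfy \cref{eq:bilip} with some finite $L$.
  For $N$ fixed inputs, \cref{lem:isolation} with $\delta = 1/(2m^2)$ gives \cref{eq:bilip} with $L = n^{13/2}$ and probability at least $1 - N2^{-K}$.
\end{remark}

\begin{remark}
  Let $\pi_\varepsilon$ solve the multi-marginal problem in \cite[Sec.~3]{BB} for $(\SS,\XX,\YY)$.
  The proof given there shows $\lVert d_X - d_Y\rVert_{L^2(\pi_\varepsilon\otimes\pi_\varepsilon)} \le \LGW_\SS(\XX,\YY)$, and the left-hand side is at least $\GW(\XX,\YY)$.
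  So \cref{thm:upper} also applies to the multi-marginal approximations for every $\varepsilon > 0$.
\end{remark}

\section{Topological Obstruction}

We now show that the number $m-1$ is optimal up to an additive constant.
First, we relate continuity of $\LGW_\cS$ to a covering of the asymmetric spaces by convex sets.
Then we bound the multiplicity of such coverings near a symmetric space, and finally we construct a space for which this bound is almost sharp.

We work in the cube $\Omega \coloneqq (1,2)^m \subset \cD_n$, on which no points are merged.
For $T \colon S \to [n]$, we write $x^T(s,s') \coloneqq x(T(s),T(s'))$.

\begin{lemma}[Cells]\label{lem:cells}
  Let $\SS$ be linearizing.
  There are open, convex, possibly empty \emph{cells} $C_T \subset \Omega$, indexed by the measure-preserving maps $T \colon S \to [n]$, with the following properties.
  \begin{enumerate}[(i)]
    \item For $x \in C_T$, the only plan in $\Pio(\SS,\XX_x)$ is the one induced by $T$.
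    The cells are disjoint and contain only asymmetric points.
    \item For every $u \in V$ outside a finite union of hyperplanes and every $x \in \Omega$, there is a map $T(x,u)$ with $x + tu \in C_{T(x,u)}$ for all small $t>0$.
    If $x$ lies in no cell, then $T(x,u) \ne T(x,-u)$.
    \item If $x \in \Omega$ and $x^T = x^{T'}$, then $T' = h \circ T$ for some $h \in \Aut(x)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For a plan $\pi$ between $\sigma$ and the uniform measure, define $\kappa(\pi) \in V$ by
  \begin{equation*}
    \kappa(\pi)(i,j) \coloneqq \sum_{s,s' \in S} d_S(s,s')\,\pi(s,i)\,\pi(s',j), \qquad i \ne j.
  \end{equation*}
  The optimal plans for $x \in \Omega$ are those attaining $f(x) \coloneqq \max_\pi\langle\kappa(\pi),x\rangle$.
  We identify maps with their plans.
  By assumption, $f(x) = \max_T\langle\kappa(T),x\rangle$ holds on a dense subset of $\Omega$, and by continuity on all of $\Omega$.
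  Let
  \begin{equation*}
    C_T \coloneqq \{x \in \Omega : \langle\kappa(T) - \kappa(T'),x\rangle > 0 \text{ for all } T' \text{ with } \kappa(T') \ne \kappa(T)\}.
  \end{equation*}

  (i) Let $\pi$ be optimal at $x \in C_T$.
  On $C_T$, the function $f - \langle\kappa(\pi),\cdot\rangle$ is linear and non-negative, and it vanishes at the interior point $x$.
  Thus $\kappa(\pi) = \kappa(T)$, so $\pi$ and $T$ are both optimal on all of $C_T$.
  As $C_T$ contains a point with a unique optimal plan, $\pi = T$.
  In particular, the cells are disjoint.
  For $h \in \Aut(x)$, the map $h \circ T$ is optimal too.
  Since $T$ is onto, $h = \id$.

  (ii) Let $u$ be orthogonal to none of the non-zero differences $\kappa(T) - \kappa(T')$.
  Among the maps that are optimal at $x$, let $T(x,u)$ maximize $\langle\kappa(T),u\rangle$.
  Its cell contains $x+tu$ for small $t>0$.
  If $x$ lies in no cell, then $\kappa$ takes at least two values on the optimal maps, so the maximizer and the minimizer differ.

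  (iii) Since $x$ vanishes only on the diagonal, $T$ and $T'$ have the same fibres.
  Hence $T' = h \circ T$ for a permutation $h$, and $x^T = x^{T'}$ means $x = x^h$.
\end{proof}

Lower bounds on the number of pieces of a computation have been derived from cohomology since the work of Smale \cite{Smale}.
Our use of subspace arrangements and M\"obius functions is inspired by Bj\"orner and Lov\'asz \cite{BL}.
Consider finitely many proper linear subspaces of $V$.
Let $\cL$ be the set of their intersections, ordered by reverse inclusion, with least element $V$.
Its M\"obius function $\mob_\cL$ is defined by $\mob_\cL(V) = 1$ and $\sum_{W' \supseteq W}\mob_\cL(W') = 0$ for $W \ne V$.
For $W \ne V$, let $\Delta(W)$ be the simplicial complex of the chains in $\cL$ that lie strictly between $V$ and $W$.
By Hall's theorem, $\mob_\cL(W)$ is the reduced Euler characteristic of $\Delta(W)$, see \cite{Bj}.

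\begin{theorem}[Goresky--MacPherson, {\cite[Part~III, Thm~A]{GM}}]\label{thm:GM}
  The complement $U$ of the union of the subspaces has the reduced rational cohomology
  \begin{equation*}
    \tilde H^i(U) \cong \bigoplus_{W \in \cL\setminus\{V\}} \tilde H_{\codim W - 2 - i}(\Delta(W)),
  \end{equation*}
  where the empty complex has one-dimensional homology in degree $-1$.
\end{theorem}

For a group $G$ of permutations of $[n]$, let $V^G$ be its fixed space.
Its dimension is the number of orbits of $G$ on the edges.
Let $\ell(G)$ be the number of prime factors of $|G|$, counted with multiplicity.
The M\"obius numbers $\mob(G)$ of finite groups are defined by $\mob(\{\id\}) = 1$ and $\sum_{G' \le G}\mob(G') = 0$ for non-trivial $G$.

\begin{proposition}\label{prop:cover}
  Assume that the cells of $K$ linearizing references cover all asymmetric points of $\Omega$.
  Let $x_0 \in \Omega$ have a non-trivial group $H \coloneqq \Aut(x_0)$ with
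  \begin{equation}\label{eq:moebius}
    \sum_{G \le H,\; V^G = V^H} \mob(G) \ne 0 .
  \end{equation}
  Then $K \ge m - \dim V^H - \ell(H) + 1$.
\end{proposition}

\begin{proof}
  Since $n \ge 3$, the fixed spaces of the elements of $H\setminus\{\id\}$ are proper subspaces.
  Their intersections form $\cL = \{V^G : G \le H\}$.
  Let $U$ be the complement of their union.
  Choose an open ball $B \subset \Omega$ around $x_0$ such that $\Aut(x) \le H$ for all $x \in B$.
  A translation by $-x_0$ and a radial stretching show that the set $B_0$ of asymmetric points in $B$ is homeomorphic to $U$.
  By \cref{lem:cells}(i) and the assumption, $B_0$ is the union of the intersections of $B$ with the cells.
  These finitely many sets are open and convex, and each point lies in at most $K$ of them.
  By the nerve theorem \cite{Bj}, $U$ is homotopy equivalent to a simplicial complex of dimension at most $K-1$.
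  Therefore
  \begin{equation}\label{eq:vanish}
    \tilde H^i(U) = 0 \qquad\text{for } i \ge K.
  \end{equation}

  For $W \in \cL$, let $H_W$ be the group of all $h \in H$ fixing $W$ pointwise.
  Then $W = V^{H_W}$, and $V^G \supseteq W$ holds if and only if $G \le H_W$.
  The numbers $\psi(W) \coloneqq \sum_{G \le H,\, V^G = W}\mob(G)$ thus satisfy
  \begin{equation*}
    \sum_{W' \supseteq W}\psi(W') = \sum_{G \le H_W}\mob(G),
  \end{equation*}
  which is $1$ for $W = V$ and $0$ otherwise.
  Hence $\psi = \mob_\cL$.
  By \cref{eq:moebius}, the complex $\Delta(V^H)$ has non-zero reduced Euler characteristic, and so $\tilde H_j(\Delta(V^H)) \ne 0$ for some $j \le \dim\Delta(V^H)$.
  Via $W \mapsto H_W$, a chain from $V$ to $V^H$ yields a strictly increasing chain of subgroups of $H$, which has at most $\ell(H)$ steps.
  Consequently, $j \le \ell(H) - 2$.
  By \cref{thm:GM}, we have $\tilde H^i(U) \ne 0$ for
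  \begin{equation*}
    i = m - \dim V^H - 2 - j \ge m - \dim V^H - \ell(H),
  \end{equation*}
  and the claim follows from \cref{eq:vanish}.
\end{proof}

To lose only a constant, we need groups with boundedly many edge orbits whose order has boundedly many prime factors.
We build them from affine groups over suitable prime fields.
Let $\cP$ be the set of primes $p$ for which $c \coloneqq (p-1)/2$ is odd and is either a prime or a product of two distinct primes larger than $c^{1/4}$.
In the next two statements and the proof that follows, $\ll$ and $\gg$ hide absolute constants.

\begin{theorem}[Heath-Brown, {\cite[Lem~1]{HB}}]\label{thm:HB}
  For all large $z$, we have $|\cP \cap [1,z]| \gg z/\log^2 z$.
\end{theorem}

Schnirelmann's classical argument for sums of primes carries over to this thinner set.

\begin{lemma}\label{lem:basis}
  There is an absolute constant $R$ such that every positive integer is a sum of at most $R$ elements of $\cP\cup\{1\}$.
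\end{lemma}

\begin{proof}
  Let $z$ be large and $A \coloneqq \cP\cap(\sqrt z,z]$, so that $|A| \gg z/\log^2 z$ by \cref{thm:HB}.
  For $1 \le h \le z$, let $r(h)$ be the number of integers $c$ with $2c+1 \in A$ and $2c+2h+1 \in A$.
  For such $c$, none of
  \begin{equation*}
    c, \qquad 2c+1, \qquad c+h, \qquad 2c+2h+1
  \end{equation*}
  has a prime factor below $z^{1/10}$.
  Put $N_h \coloneqq h(2h-1)(2h+1)$.
  Then $c \le z$ avoids four distinct residue classes modulo every prime $q \nmid N_h$ with $5 \le q < z^{1/10}$.
  Brun's upper bound sieve \cite[Thm~2.2]{HR} and Mertens' formula give
  \begin{equation*}
    r(h) \ll z \prod_{\substack{5 \le q < z^{1/10}\\ q \nmid N_h}}\Bigl(1 - \frac4q\Bigr)
    \ll \frac z{\log^4 z}\Bigl(\frac{N_h}{\varphi(N_h)}\Bigr)^4,
  \end{equation*}
  where $\varphi$ is Euler's function.
  Since $k \mapsto k/\varphi(k)$ is submultiplicative, H\"older's inequality and the standard estimate $\sum_{k \le z}(k/\varphi(k))^{24} \ll z$ imply $\sum_{h \le z}(N_h/\varphi(N_h))^8 \ll z$.
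  The number of solutions of $p_1 + p_2 = p_3 + p_4$ in $A$ is therefore
  \begin{equation*}
    |A|^2 + 2\sum_{h \le z} r(h)^2 \ll \frac{z^3}{\log^8 z}.
  \end{equation*}
  By the Cauchy--Schwarz inequality, $|A+A| \gg |A|^4 z^{-3}\log^8 z \gg z$.
  Hence $\{1\}\cup(\cP+\cP)$ contains a fixed positive proportion of every initial segment of the positive integers.
  By Schnirelmann's theorem \cite[Ch.~7]{Nat}, every positive integer is a sum of boundedly many elements of such a set.
\end{proof}

\begin{proposition}\label{prop:group}
  For every $n > 2R+1$, there is an $x_0 \in \Omega$ whose group $H = \Aut(x_0)$ is non-trivial and satisfies \cref{eq:moebius} as well as
  $\dim V^H \le 3(2R+1)^2$ and $\ell(H) \le 3R$.
\end{proposition}

\begin{proof}
  We apply \cref{lem:basis} to $\lfloor n/2\rfloor$ and use each summand twice.
  This partitions $[n]$ into at most $2R+1$ \emph{blocks}, each of which is a singleton or a copy of the field $\FF_p$ with $p \in \cP$.
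  The set $P$ of occurring primes is non-empty, and every $p \in P$ occurs at least twice.
  Let
  \begin{equation*}
    H_p \coloneqq \{t \mapsto \alpha t + \beta : \alpha \text{ a non-zero square in } \FF_p,\ \beta \in \FF_p\},
    \qquad
    H \coloneqq \prod_{p \in P} H_p,
  \end{equation*}
  where $H_p$ acts simultaneously on all copies of $\FF_p$ and fixes the other blocks pointwise.
  As $|H_p| = p(p-1)/2$, we have $\ell(H) \le 3R$.

  First, we determine the edge orbits.
  Since $p \equiv 3 \bmod 4$, exactly one of $t-t'$ and $t'-t$ is a square for $t \ne t'$, so the edges inside a copy of $\FF_p$ form one orbit.
  The edges between two copies of the same field form three orbits, according to whether the difference of the endpoints is zero, a non-zero square, or a non-square.
  The edges between any other two blocks form one orbit.
  Hence $\dim V^H \le 3(2R+1)^2$.

  Let $x_0 \in \Omega$ be constant on each edge orbit, with distinct values on distinct orbits.
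  Clearly $H \le \Aut(x_0)$.
  Conversely, any $g \in \Aut(x_0)$ preserves each edge orbit and thus the set of points covered by it.
  So $g$ preserves each copy of a field and each union of such a copy with a singleton, and hence every block.
  The orbits with difference zero force $g$ to act by the same permutation on all copies of $\FF_p$.
  Due to the other two orbits, this permutation preserves the quadratic character of all differences.
  By a theorem of Carlitz \cite{Car}, the permutations of $\FF_p$ with this property are exactly the elements of $H_p$.
  Thus $\Aut(x_0) = H$.

  Next, we show that a subgroup $G \le H$ has the same edge orbits as $H$ if and only if it projects onto every $H_p$.
  If the orbits agree, the projection to $H_p$ is transitive on $\binom p2 = |H_p|$ edges and hence equals $H_p$.
  Conversely, let all projections be onto.
  Only the edges between copies of $\FF_p$ and $\FF_q$ with $p \ne q$ need an argument.
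  Since $G$ is transitive on both blocks, the size of each orbit of such edges is divisible by $p$ and by $q$, and so it equals $pq$.

  For subgroups $A_p \le H_p$, let $\psi((A_p)_p)$ be the sum of $\mob(G)$ over all $G \le H$ whose projections are exactly the $A_p$.
  Summing $\psi$ over all tuples $(A'_p)_p$ with $A'_p \le A_p$ gives $\sum_{G \le \prod A_p}\mob(G)$, which is $1$ if all $A_p$ are trivial and $0$ otherwise.
  This recursion determines $\psi$ and is also satisfied by $\prod_p \mob(A_p)$.
  The sum in \cref{eq:moebius} therefore equals $\prod_{p \in P}\mob(H_p)$.

  It remains to compute $\mob(H_p)$.
  For each divisor $d$ of $c = (p-1)/2$, there is exactly one subgroup $G_d \le H_p$ of order $pd$, since such a subgroup contains all translations.
  Any other non-trivial subgroup is cyclic and has a unique fixed point.
  Thus $G_d$ contains the groups $G_e$ with $e \mid d$, the trivial group, and $p$ cyclic groups of order $e$ for each $e \mid d$ with $e>1$.
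  The M\"obius numbers of the non-trivial subgroups of a non-trivial cyclic group sum to $-1$.
  For $d > 1$, the recursion for $\mob$ hence reads
  \begin{equation*}
    1 - p + \sum_{e \mid d}\mob(G_e) = 0.
  \end{equation*}
  Starting from $\mob(G_1) = -1$, we obtain $\mob(G_d) = p$ if $d$ is prime, and $\mob(G_d) = -p$ if $d$ is a product of two distinct primes.
  So $\mob(H_p) = \mob(G_c) = \pm p$, which proves \cref{eq:moebius}.
\end{proof}

\begin{theorem}[Necessary Number]\label{thm:lower}
  There is an absolute constant $C$ with the following property.
  If $\cS$ consists of $K < m - C$ linearizing references, then there are an asymmetric $x \in \Omega$ and a $u \in V$ such that
  \begin{equation*}
    \lim_{t\downarrow0}\GW(\XX_{x+tu},\XX_{x-tu}) = 0
    \qquad\text{and}\qquad
    \lim_{t\downarrow0}\LGW_\cS(\XX_{x+tu},\XX_{x-tu}) > 0.
  \end{equation*}
\end{theorem}

\begin{proof}
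  Let $C \coloneqq 3(2R+1)^2 + 3R$.
  Since $m > C$, we have $n > 2R+1$.
  By \cref{prop:cover,prop:group}, some asymmetric $x \in \Omega$ lies in no cell of any reference $\SS_k = (S_k,d_k,\sigma_k)$.
  Choose $u$ outside the hyperplanes in \cref{lem:cells}(ii) for all $k$.
  The corresponding maps $T_k^\pm \coloneqq T_k(x,\pm u)$ are distinct.
  By \cref{eq:maps}, we have
  \begin{equation*}
    \lim_{t\downarrow0}\LGW_{\SS_k}(\XX_{x+tu},\XX_{x-tu})
    = \lVert x^{T_k^+} - x^{T_k^-}\rVert_{L^2(\sigma_k\otimes\sigma_k)},
  \end{equation*}
  which is positive by \cref{lem:cells}(iii).
  On the other hand, $\GW(\XX_{x+tu},\XX_{x-tu}) \le 2t|u|$.
\end{proof}

Combining \cref{thm:upper,thm:lower}, we arrive at the announced count.

\begin{corollary}\label{cor:count}
  Let $K(n)$ be the least size of a family $\cS$ of linearizing references such that $\LGW_\cS \le L\GW$ on $\cM_n$ for some finite $L$.
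  Then, for all $n \ge 3$,
  \begin{equation*}
    \binom n2 - C \le K(n) \le \binom n2 - 1 .
  \end{equation*}
\end{corollary}

\section{Lower Bound on the Distortion}

Finally, we show that the polynomial growth of the distortion in \cref{thm:upper} cannot be avoided with polynomially many references.
We again localize at a symmetric space.
Its automorphism group is now an error-correcting code, which we realize by gadgets of Cai--F\"urer--Immerman type \cite{CFI}.
Quotients by codes were used for non-embeddability results in \cite{KN}, and hypercontractivity for lower bounds on hashing in \cite{MNP}.
We rely on two known facts.
\begin{enumerate}[(a)]
  \item There is a $\beta > 0$ such that, for every large $q$ divisible by $6$, some system of $q/2$ parity checks with six variables each defines a code in $\FF_2^q$ whose non-zero words have weight at least $\beta q$, see \cite[Ch.~2]{Gal}.
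  \item Let $\xi$ be a centred Gaussian vector, $\zeta$ an independent copy, and $\xi' \coloneqq \rho\xi + \sqrt{1-\rho^2}\,\zeta$ with $\rho \in (0,1)$.
  Then $\PP(\xi \in A,\ \xi' \in A) \le \PP(\xi \in A)^{2/(1+\rho)}$ for all Borel sets $A$, by hypercontractivity \cite{Nel}.
\end{enumerate}

\begin{theorem}\label{thm:distortion}
  There is an absolute constant $c_0>0$ with the following property.
  If $\cS$ consists of $K$ linearizing references and $\LGW_\cS \le L\GW$ on $\cM_n$, then
  \begin{equation*}
    L \ge c_0\sqrt{\frac n{\log(2K)}} .
  \end{equation*}
\end{theorem}

\begin{proof}
  Let $q$ be the largest multiple of $6$ with $18q < n$.
  Since $L \ge 1$, we may assume that $n$ is large and that $\eta \coloneqq 4\log_2(4K)/q < 1$.
  Let $H \subset \FF_2^q$ be a code as in (a), so $|H| \ge 2^{q/2}$.
  We label $2q$ points of $[n]$ by the pairs $(i,b) \in [q]\times\FF_2$.
  Another $16q$ points are labelled by the pairs $(J,v)$, where $J$ is a check, viewed as a subset of $[q]$, and $v \in \FF_2^J$ has even weight.
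  Let $o$ be one of the remaining points.
  A word $h \in H$ acts by $(i,b) \mapsto (i,b+h_i)$ and $(J,v) \mapsto (J,v+h|_J)$, and it fixes the remaining points.
  Let $x_0 \in \Omega$ be constant on the edge orbits of $H$, with distinct values on distinct orbits.

  We claim that $\Aut(x_0) = H$.
  An edge orbit between two point orbits covers exactly their union.
  As there are at least three point orbits, every $g \in \Aut(x_0)$ preserves each of them.
  Hence $g$ fixes the remaining points, $g(i,b) = (i,b+h_i)$ for some $h \in \FF_2^q$, and $g(J,v)$ is of the form $(J,v')$.
  The edges $\{(J,v),(i,v_i)\}$ with $i \in J$ form a union of orbits, which forces $v' = v + h|_J$.
  So $h$ satisfies all checks, and $g$ is the action of $h \in H$.

  Let $\xi \in V$ have independent centred Gaussian coordinates, with variance $1$ on the $2q$ edges $\{o,(i,b)\}$ and variance $1/m$ on all others.
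  Its law is invariant under $H$.
  Define $\xi'$ as in (b) with $\rho \coloneqq 1-\eta$.
  For the $k$th reference, let $T_k(u) \coloneqq T_k(x_0,u)$ be the map from \cref{lem:cells}(ii).
  We show that each of the following events has probability at least $3/4$:
  \begin{equation}\label{eq:events}
    T_k(\xi) \ne T_k(\xi') \text{ for all } k,
    \qquad
    \lVert\xi-\xi'\rVert_2^2 \le 20\eta q,
    \qquad
    \min_{h \in H\setminus\{0\}}\lVert\xi-\xi^h\rVert_2^2 \ge \frac{\beta^3 q}{128}.
  \end{equation}

  By uniqueness of the optimal maps, $T_k(\xi^h) = h^{-1}\circ T_k(\xi)$ almost surely for $h \in H$.
  These $|H|$ maps are distinct and identically distributed, so every value of $T_k(\xi)$ has probability at most $2^{-q/2}$.
  Since $2/(1+\rho) \ge 1 + \eta/2$, fact (b) yields
  \begin{equation*}
    \PP\bigl(T_k(\xi) = T_k(\xi')\bigr)
    \le \sum_T \PP\bigl(T_k(\xi) = T\bigr)^{1+\eta/2}
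    \le 2^{-\eta q/4} = \frac1{4K}.
  \end{equation*}
  This settles the first event.
  For the second, we apply Markov's inequality with $\EE\lVert\xi-\xi'\rVert_2^2 \le 2\eta(2q+1) \le 5\eta q$.
  For the third, let $w_i \coloneqq \xi(o,(i,0)) - \xi(o,(i,1))$, which satisfies $\PP(|w_i| < \beta/8) \le \beta/8$.
  With probability at least $3/4$, at most $\beta q/2$ indices have $|w_i| < \beta/8$.
  In this case, the bound follows from $\lVert\xi-\xi^h\rVert_2^2 \ge \sum_{i : h_i = 1} w_i^2$ and (a).

  Fix a realization satisfying \cref{eq:events}, and put $\XX_t \coloneqq \XX_{x_0+t\xi}$ and $\YY_t \coloneqq \XX_{x_0+t\xi'}$.
  Then $\GW(\XX_t,\YY_t) \le t|\xi-\xi'|$.
  Hence there is a $k$ with $\LGW_{\SS_k}(\XX_t,\YY_t) \le Lt|\xi-\xi'|$ along a sequence $t \downarrow 0$.
  By \cref{eq:maps}, this implies $x_0^{T_k(\xi)} = x_0^{T_k(\xi')}$.
  Due to \cref{lem:cells}(iii), we have $T_k(\xi') = h\circ T_k(\xi)$ for some $h \in H\setminus\{0\}$.
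  For small $t$, \cref{eq:maps} now gives
  \begin{equation*}
    \LGW_{\SS_k}(\XX_t,\YY_t) = t\,|\xi - (\xi')^h| \ge t\,\bigl(|\xi-\xi^h| - |\xi-\xi'|\bigr).
  \end{equation*}
  With \cref{eq:events}, we conclude $2L \ge L+1 \ge (\beta^3/(2560\,\eta))^{1/2}$, which is the assertion.
\end{proof}

\begin{remark}
  Two quantitative gaps remain.
  For polynomially many, and at least $15n^2$, references, the best distortion lies between the orders $\sqrt{n/\log n}$ and $n^7$.
  Furthermore, we have not computed the constant in \cref{cor:count}, and \cref{ex:three} shows that $K(n)$ can be smaller than $\binom n2 - 1$.
  All results concern exact optimal plans and make no statement on the cost of computing them.
\end{remark}

\end{document}
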